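# The Best Truncation Sampler Can Be Measured: A Cube-Root Law for Searching All Decoding Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A new truncation sampler is usually justified by beating a few old ones, which leaves open how much *any* truncation rule could gain on the task. The known bound for a whole family, the separation certificate, ignores the task and is close to $1$ on real models. We determine the cost of the exact answer. Fix a narrow rule and a wide rule whose log retained masses differ by at most $\Delta$ in total along any generation. Consider every rule whose cutoff lies between theirs, with arbitrary dependence on the context. There can be doubly exponentially many. Up to a constant factor, estimating the best accuracy among them to within $\varepsilon$ takes

$$\varepsilon^{-2}\exp\Big(\Theta\big(\Delta+\Delta^{2/3}\log^{1/3}(1/\varepsilon)\big)\Big)$$

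generations in the worst case, independently of the generation length and the vocabulary size. At fixed $\Delta$, the whole design space therefore costs only a subpolynomial factor more than one sampler. The exponential in $\Delta$ is already forced by tuning a single top-$p$ value, and the cube root is the price of letting the cutoff depend on the context. Nesting is essential: without it, the cost can be linear in the vocabulary size.

## 1 Introduction

Top-$k$ (Fan et al., 2018), top-$p$ (Holtzman et al., 2020), min-$p$ (Nguyen et al., 2025) and their successors differ in where they cut the sorted vocabulary. Each proposal is tested against a handful of rivals, and the verdict can change when the rivals are tuned harder (Schaeffer et al., 2025). The question behind these contests is how well the best possible cutoff would do. If a deployed rule is already near that value, further search is pointless.

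Khanbayov and Kurban (2026) made the first half of an answer possible. They observed that the retained sets of these rules are nested, and used this to bound every accuracy gap in a family by one number, computed from its narrowest and widest cutoffs. The bound also covers rules that choose their cutoff from the context. However, it must hold for all tasks at once, and it was at least $0.998$ on every grid they tested. They concluded that comparisons have to be measured, and gave an estimator for one pair at a time.

Measuring a whole family looks much harder. The best cutoff at one step depends on the best cutoffs at all later steps, so the target nests $T$ maxima and $T$ expectations, with up to $V$ choices in each maximum. Generic planning methods need a number of generations exponential in $T$.

We show that neither $T$ nor $V$ matters. The cost is governed by the accumulated log-gap between the narrowest and widest rules, the same quantity that drives the certificate. Nesting turns the cutoffs at one context into a curve whose slope can be sampled. One can then choose increasingly accurate cutoffs whose *total* movement along the curve stays bounded, even when many cutoffs are nearly tied. The differences between successive choices form a multilevel estimator of bounded variance.

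**Contributions.** (1) We give matching upper and lower bounds, up to constants in the exponent, on the cost of estimating the best accuracy over all rules between two samplers (Theorem 1). (2) At the same cost we obtain the smallest valid certificate for a given task (Corollary 2). (3) We identify the source of each term, and show that nesting cannot be dropped (Propositions 3–5). (4) The main tool estimates the maximum of a Lipschitz curve from noisy slopes, with a variance that stays bounded as the bias vanishes and with no margin assumption (Lemma 7).

## 2 Envelopes of Prefix Rules

A model over $V$ tokens generates $T$ steps. At a context $v$, sort its next-token probabilities as $p_{(1)}\ge\dots\ge p_{(V)}$, with a fixed rule for ties, and put $Z_K=\sum_{i\le K}p_{(i)}$. Following Khanbayov and Kurban, a *prefix rule* chooses a cutoff $K(v)$ and emits token $(i)$, $i\le K$, with probability $p_{(i)}/Z_K$. An *outcome* $f$ gives each complete generation a score in $[0,1]$. We write $Y^A$ for a generation under rule $A$ and call $\mathbb E f(Y^A)$ its accuracy.

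**Definition (Envelope).** Let $K^\wedge\le K^\vee$ be prefix rules with retained masses $Z^\wedge,Z^\vee$. Their *envelope* $\mathcal R$ is the set of all prefix rules with $K^\wedge(v)\le K(v)\le K^\vee(v)$ at every context. Put

$$g(v)=\log\frac{Z^\vee(v)}{Z^\wedge(v)},\qquad \mathrm{OPT}(f)=\max_{A\in\mathcal R}\mathbb E f(Y^A).$$

The envelope has *width at most $\Delta$* if $\sum_t g(v_t)\le\Delta$ along every trajectory the wide rule can generate.

Any grid of samplers lies in the envelope of its pointwise smallest and largest cutoffs.

Cost is counted in *rollouts*. A rollout completes a given context and grades the result, so it uses at most $T$ next-token queries and one evaluation of $f$. Let $N(\varepsilon,\Delta)$ be the least worst-case expected number of rollouts needed to estimate $\mathrm{OPT}(f)$ within $\varepsilon$ with probability at least $2/3$. The worst case is over all $T$, $V$, models, outcomes and envelopes of width at most $\Delta$.

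Throughout, $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

**Table 1: Worst-case cost at width $\Delta$,** up to constant factors.

| Target | Rollouts | Source |
|---|---|---|
| Accuracy of one rule | $\varepsilon^{-2}$ | Monte Carlo |
| Best setting of one monotone hyperparameter | $\varepsilon^{-2}e^{\Theta(\Delta)}$ | Proposition 3 |
| Best rule in the envelope | $\varepsilon^{-2}e^{\Theta(\Delta+(\Delta^2L)^{1/3})}$ | Theorem 1 |
| Best rule when retained sets are not nested | unbounded as $V\to\infty$ | Proposition 5 |

## 3 Search Theory

Section 3.1 states the main result, Section 3.2 accounts for its terms, and Section 3.3 builds the estimator. Appendix A contains all proofs.

### 3.1 The best rule obeys a cube-root law

**Theorem 1 (Cost of the best rule).** *For all $\Delta\ge0$ and $0<\varepsilon\le c$,*

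$$c\,\varepsilon^{-2}e^{c\Psi}\;\le\;N(\varepsilon,\Delta)\;\le\;C\,\varepsilon^{-2}e^{C\Psi},\qquad \Psi=\Delta+(\Delta^2L)^{1/3}.$$

*The lower bound holds with two tokens, a binary outcome and a fully known model, counting only evaluations of $f$.*

The upper bound assumes nothing about the model or about how $f$ depends on the text. Applying it to $f$ and to $1-f$ gives a certificate that uses the task.

**Corollary 2 (The exact certificate for a task).** *The smallest number that bounds $|\mathbb E f(Y^A)-\mathbb E f(Y^B)|$ for all $A,B\in\mathcal R$ is $\mathrm{OPT}(f)+\mathrm{OPT}(1-f)-1$. It can be estimated within $\varepsilon$, with probability at least $2/3$, using $C\varepsilon^{-2}e^{C\Psi}$ expected rollouts.*

Being the smallest such bound, it never exceeds the separation certificate of the envelope.

### 3.2 Where does the cost come from?

The factor $e^{\Theta(\Delta)}$ might seem to reflect the size of $\mathcal R$. In fact one real hyperparameter already forces it. Call a family of rules a *chain* if it is totally ordered by pointwise inclusion, as a top-$p$ or min-$p$ sweep is.

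**Proposition 3 (One hyperparameter is already exponential).** *Let $\varepsilon\le c$.*

*(i) The best accuracy in a chain inside an envelope of width at most $\Delta$ can be estimated within $\varepsilon$ using $C\varepsilon^{-2}e^{2\Delta}$ rollouts.*

*(ii) There is a two-token model on which top-$p$ with $p\in[0.6,0.7]$ spans an envelope of width at most $\Delta$, and estimating the best accuracy needs $c\,\varepsilon^{-2}e^{c\Delta}$ evaluations of a binary $f$. This holds whether the maximum is over $p$ or over the whole envelope.*

By part (i), chains have the Monte Carlo rate at fixed width. The full envelope does not.

**Proposition 4 (The price of context).** *Let $\varepsilon\le c$ and $0<\Delta\le L$. There is a two-token model with independent tokens and $T=O(L^2)$, and an envelope of width at most $\Delta$ between top-$p$ and untruncated sampling, on which estimating $\mathrm{OPT}(f)$ needs $c\,\varepsilon^{-2}\exp(c(\Delta^2L)^{1/3})$ evaluations of a binary $f$.*

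At fixed $\Delta$ this overhead exceeds every power of $\log(1/\varepsilon)$. Finally, bounded width alone does not explain why the vocabulary is absent from Theorem 1.

**Proposition 5 (Nesting is needed).** *Suppose the admissible retained sets lie between two prefixes but need not be nested. Then, with $T=1$ and width $\log2$, estimating the best accuracy within $0.03$ can require $\Omega(V)$ evaluations of $f$.*

### 3.3 From nesting to an estimator

Let $U(v)$ be the best accuracy attainable from context $v$, and write $vi$ for $v$ followed by token $i$. Fix $v$ with $g=g(v)>0$. Let $\iota(x)$ be the token $(i)$ with $Z_{i-1}<x\le Z_i$. For $z\in[0,1]$ put

$$x_z=Z^\wedge e^{gz},\qquad F(z)=\frac1{x_z}\int_0^{x_z}U(v\iota(x))\,dx,\qquad \phi_v(z)=\frac{F(z)-F(0)}{g}.$$

Thus $F(z)$ is the value of retaining mass $x_z$ now and acting optimally afterwards. If $g(v)=0$, set $\phi_v=0$.

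**Lemma 6 (Cutoffs form a curve).** *The function $\phi_v$ is $1$-Lipschitz. If $g(v)>0$ and $W$ is uniform on $(0,1)$, then for almost every $z$,*

$$\phi_v'(z)=U(v\iota(x_z))-\mathbb E\,U(v\iota(Wx_z)).$$

*If $Y$ continues $v$ under the narrow rule, through contexts $v=v_1,v_2,\dots$, then*

$$U(v)=\mathbb E\Big[f(Y)+\sum_t g(v_t)\max\phi_{v_t}\Big].\tag{1}$$

The weights in (1) sum to at most $\Delta$, so only a few steps need to be inspected, however long the generation is. At each inspected step we must estimate the maximum of a curve from recursive estimates of its slope.

**Lemma 7 (Maximum of a curve).** *Let $\phi:[0,1]\to\mathbb R$ be $1$-Lipschitz with $\phi(0)=0$, and let $0<\mu\le1$. Suppose that for every integer $j\ge0$ and almost every $z$ we can draw independent copies of a variable $S_j(z)$ with*

$$|\mathbb E S_j(z)-\phi'(z)|\le2^{-j},\qquad \|S_j(z)\|_2\le1,\qquad\text{expected cost}\le e^{\mu j}.$$

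*Then for every integer $n\ge0$ we can draw a variable $D_n$ with*

$$|\mathbb E D_n-\max\phi|\le C_02^{-n},\qquad\|D_n\|_2\le C_0,\qquad\text{expected cost}\le C_0\mu^{-1}e^{\mu n},$$

*where $C_0$ is an absolute constant.*

The factor $\mu^{-1}$ appears in the cost but not in the variance. If it appeared in both, the recursion behind Theorem 1 would give $\sqrt{\Delta L}$ in place of $(\Delta^2L)^{1/3}$.

The obstacle is that a noisy maximizer of a nearly flat curve jumps around at every level of accuracy. We locate the maximizer by bisection. Each interval receives a random default half, which is abandoned only on strong evidence. A sequential test keeps that evidence cheap.

**Assumptions.** All rules share one model and one temperature. The estimator reads next-token probabilities and can restart from any context. A random prompt can be treated as a first step with $g=0$, and early termination as padding.

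The width need only hold with high probability. Suppose every rule in $\mathcal R$ has $\sum_tg(v_t)>\Delta$ with probability at most $\delta$. Force the narrow cutoff from the first step at which the sum would exceed $\Delta$. The new envelope has width at most $\Delta$, and $\mathrm{OPT}$ changes by at most $\delta$.

## 4 What This Means for Sampler Design

Theorem 1 gives three thresholds as $\varepsilon\to0$.

- The cost is $O(\varepsilon^{-2})$ exactly when $\Delta=O(L^{-1/2})$.
- The cost is $\varepsilon^{-2-o(1)}$ exactly when $\Delta=o(L)$.
- The cost is polynomial in $1/\varepsilon$ exactly when $\Delta=O(L)$.

An estimate of $\mathrm{OPT}$ also applies to rules that nobody has proposed yet. Its distance from the accuracy of a deployed sampler bounds the gain of every rule in the envelope, on that model and task. A sweep over a few settings gives no such guarantee. By Proposition 3, it need not even reveal the best value of the hyperparameter being swept.

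## 5 Related Work

**Comparing truncation rules.** Nesting, the pointwise extreme rules and the accumulated log-gap come from Khanbayov and Kurban (2026). Our width is a pathwise version of their mean quantity $\Delta_T$. They bound all outcomes at once and estimate differences between given rules. We optimize over rules for a given outcome.

**Planning and nonlinear Monte Carlo.** Sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in the horizon. For Lipschitz nested expectations of fixed depth, Syed and Wang (2023) and Sun et al. (2026) obtain classical cost $O(\varepsilon^{-2-\delta})$ for every $\delta>0$.

The closest algorithms are multilevel Picard methods (E et al., 2016; Giles et al., 2019). They reach $O(\varepsilon^{-2-\delta})$ for integral equations with Lipschitz nonlinearities, and our recursion through (1) follows their pattern. Beck et al. (2025) adapt them to discounted Bellman equations, with polynomial cost when the number of actions is bounded. Theorem 1 allows an unbounded horizon and an unbounded number of actions, and identifies the optimal subpolynomial factor for envelopes.

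**Borrowed techniques.** Telescoping over accuracy levels and sampling the levels at random follow Giles (2008) and Rhee and Glynn (2015). Belomestny et al. (2015) telescope over approximate policies, and Giles and Haji-Ali (2019) sample more heavily near a decision boundary. Both exploit conditions that make near-ties rare, which Lemma 7 does not need. Randomizing choices to limit movement is familiar from online algorithms (Fiat et al., 1991).

The model in Proposition 3 runs the feedback code of Horstein (1963). Proposition 4 uses moment-matched priors, as in Lepski et al. (1999), and charges information to individual cells, as Lee and Valiant (2021) do for coins.

## 6 Limitations and Conclusion

**Limitations.** The results are worst-case, and we report no experiments. The bounds match only up to constants in the exponent. Our constants are far too large for practical use at the log-gaps that Khanbayov and Kurban measured. The hard model for one hyperparameter uses very finely spaced probabilities, which real models may lack. The optimal rule may depend on $f$, so $\mathrm{OPT}$ is a ceiling that a rule computed from logits alone need not attain.

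**Conclusion.** The best accuracy over all truncation rules between two samplers can be estimated without listing the rules. Because their retained sets are nested, the number of generations required depends only on the precision and on the width of the envelope.

## A Proofs

We use two standard facts. First, for independent copies $(u_l,S_l)$ of a real pair $(u,S)$,

$$\Big\|\sup_z\Big|\frac1N\sum_{l\le N}S_l\mathbf 1[u_l\le z]-\mathbb E\,S\mathbf 1[u\le z]\Big|\Big\|_2\le\frac{4\|S\|_2}{\sqrt N}.\tag{2}$$

Symmetrization costs a factor $2$. Given the pairs, the randomly signed sums taken in increasing order of $u_l$ form a martingale, and Doob's inequality costs another factor $2$.

Second, each lower bound builds two random outcomes whose optima lie, with probability at least $0.98$, on opposite sides of an interval longer than $2\varepsilon$. A correct algorithm then identifies each case with probability at least $0.65$. Using Pinsker's inequality, the two laws of its transcript satisfy

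$$\mathrm{TV}\ge0.3,\qquad\mathrm{KL}\ge0.18.\tag{3}$$

We call complete generations *leaves*, and in lower bounds we assume that no leaf is read twice.

### Lemma 6

Cutoffs at different contexts are chosen freely. By backward induction, $U(v)$ is therefore the largest value of $F(z)$ among the points where $x_z=Z_K$ for an admissible $K$. Between consecutive such points $F$ has the form $a+b/x_z$, which is monotone. Hence $U(v)=\max F$.

Differentiation gives $F'(z)=g\,[U(v\iota(x_z))-F(z)]$, and $F(z)=\mathbb E\,U(v\iota(Wx_z))$. This proves the slope formula, and the Lipschitz bound follows from $U\in[0,1]$.

Finally, $U(v)=F(0)+g\max\phi_v$, and $F(0)$ is the expected value of $U$ after one narrow step. Iterating gives (1). $\square$

### Lemma 7

For an interval $I\subseteq[0,1]$ write $M(I)=\max_I\phi$. A closed dyadic interval has *depth* $h$ if $|I|=2^{-h}$. Whether a draw is made will depend only on earlier randomness, so expected costs add.

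**Step 1: gap estimates.** For $I=[a,b]$, draw $u_1,\dots,u_N$ uniformly from $I$ and put

$$\hat\phi(z)=\frac{|I|}N\sum_lS_i(u_l)\mathbf 1[u_l\le z].\tag{4}$$

By (2), the largest error of $\hat\phi(z)$ as an estimate of $\phi(z)-\phi(a)$ on $I$ has $L^2$ norm at most $|I|(2^{-i}+4/\sqrt N)$.

Give every dyadic interval an independent, uniformly random *default half*, and set

$$\gamma(I)=M(\text{other half})-M(\text{default half}).$$

For $1\le j\le n$ and $I$ of depth $h<2j$, use (4) with $i=j-\lfloor h/2\rfloor$ and $N=4^i$. The difference of the maxima of $\hat\phi$ over the two halves is a *gap estimate* $\hat\gamma$. It satisfies

$$\|\hat\gamma-\gamma(I)\|_2\le\tau_{j,h}/4,\qquad\text{where }\tau_{j,h}=40\cdot2^{-j-h/2}.$$

Its expected cost is at most $2\cdot4^j|I|e^{\mu j}$.

**Step 2: a sequential test.** Put $k_j=n-j+4$ and $R_j=\lceil\log_2k_j\rceil$, and abbreviate $\tau=\tau_{j,h}$ and $\gamma=\gamma(I)$. Test $(I,j)$ runs rounds $r=2,\dots,R_j$. In round $r$ it computes the median $m_r$ of $2r-1$ fresh gap estimates.

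- If $m_r\le2\tau$, it stops and selects the default half.
- Otherwise, if $m_r\ge(k_j+2)\tau$ or $r=R_j$, it stops and *switches* to the other half.

Chebyshev's inequality and a union bound give, for $x\ge1$,

$$\mathbb P(|m_r-\gamma|\ge x\tau)\le\tbinom{2r-1}{r}(16x^2)^{-r}\le\tfrac14(2x)^{-2r}.$$

This has three consequences.

**(a)** If $\gamma\le\tau$, the test switches with probability at most $k_j^{-2}$. Indeed, a switch needs an error of at least $k_j\tau$ in some round, or of at least $\tau$ in round $R_j$.

**(b)** If $|\gamma|\ge4\tau$, it selects the half with the smaller maximum with probability at most $(\tau/\gamma)^4$. This needs an error of at least $|\gamma|/2$ in some round.

**(c)** It uses at most $R_j^2$ gap estimates. Unless $\tau<\gamma<(k_j+3)\tau$, it uses $O(1)$ in expectation, because continuing past a round then needs an error of at least $\tau$.

**Step 3: approximate maximizers.** *Stage $j$* starts at $[0,1]$ and follows the tests $(I,j)$ down to depth $2j$. It returns the left endpoint $z_j$ of the final interval. In particular $z_0=0$. All stages share the same defaults.

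For the analysis, imagine that every test is performed, and condition on the defaults. The tests are then independent.

By (b), the loss $M(I)-M(\text{selected half})$ has $L^2$ norm at most $4\tau_{j,h}$. The final interval loses at most $4^{-j}$. Summing over depths, conditionally on stage $j$ reaching an interval $I$ of depth $h$,

$$\|M(I)-\phi(z_j)\|_2\lesssim\tau_{j,h}.\tag{5}$$

Call the non-default half of an interval $J$ *discouraged* if $\gamma(J)\le0$. Let $w(I)=16^{-d}$, where $d$ counts the discouraged intervals on the path to $I$, including $I$. By (a), any given stage reaches $I$ with probability at most $w(I)$.

Over the random defaults, each interval has a discouraged half with probability at least $1/2$, independently of the others. So the expected sum of $w$ grows by a factor of at most $1+\frac12(1+\frac1{16})=\frac{49}{32}$ per depth. Hence

$$\mathbb E\sum_Iw(I)|I|\le\sum_{h\ge0}(49/64)^h<5.\tag{6}$$

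**Step 4: the stages move little.** Put

$$Q_j=|z_j-z_{j-1}|+4^j\big(\phi(z_j)-\phi(z_{j-1})\big)^2.$$

We claim that

$$\mathbb E\sum_{j=1}^nQ_j\lesssim1.\tag{7}$$

If stage $j$ passes through the final interval of stage $j-1$, then $Q_j\le20\cdot4^{-j}$, and these terms are summable.

Otherwise the two stages split at some $I$ of depth $h<2j-2$. This has probability at most $w(I)d_j(I)$, where $d_j(I)$ is the probability that tests $(I,j)$ and $(I,j-1)$ disagree. Apply (5) in the two halves of $I$, and use $4^j\tau_{j,h}^2=1600|I|$, to get

$$\mathbb E[Q_j\mid\text{split at }I]\lesssim|I|\,\big(1+\gamma(I)^2/\tau_{j,h}^2\big).$$

By (6), it suffices to show for each fixed $I$ that

$$\sum_jd_j(I)\big(1+\gamma^2/\tau_j^2\big)\lesssim1,\qquad\text{where }\gamma=\gamma(I),\ \tau_j=\tau_{j,h}.\tag{8}$$

Let $e_j$ be the probability that test $(I,j)$ departs from the verdict "switch if and only if $\gamma>\tau_j$". There are three ranges of $j$.

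- If $|\gamma|\le\tau_j$, then $e_j\le k_j^{-2}$ by (a).
- At most two stages have $\tau_j<|\gamma|<4\tau_j$.
- If $|\gamma|\ge4\tau_j$, then $e_j(1+\gamma^2/\tau_j^2)\le2\tau_j^2/\gamma^2$ by (b), and these bounds form a geometric series.

Thus $\sum_je_j(1+\gamma^2/\tau_j^2)\lesssim1$. Since $\tau_{j-1}=2\tau_j$,

$$d_j(I)\le e_j+e_{j-1}+\mathbf 1[\tau_j<\gamma\le2\tau_j].$$

This gives (8), and hence (7).

**Step 5: the stages are cheap.** Let $c_j$ be the expected cost of stage $j$. We claim that

$$\sum_{j\le n}4^{-j}c_j\lesssim\mu^{-1}e^{\mu n}.\tag{9}$$

By Step 1, (c) and (6), it suffices to prove this bound, for each fixed $I$, for the sum

$$\sum_{j\le n}e^{\mu j}\Big(1+R_j^2\,\mathbf 1[\tau_j<\gamma<(k_j+3)\tau_j]\Big).$$

The first part is a geometric series of the required size.

For the second, let $j^*$ be the last stage at which the indicator is $1$, if there is one, and put $k=k_{j^*}$. Any such stage $j$ has $\tau_j<(k+3)\tau_{j^*}$, so $j^*-j<\log_2(k+3)$. There are therefore $O(\log k)$ such stages, each with $R_j\lesssim\log k$. Their total is at most a constant times

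$$e^{\mu j^*}\log^3k\;\lesssim\;e^{\mu n}\,k\,e^{-\mu(k-4)}\;\lesssim\;\mu^{-1}e^{\mu n}.$$

**Step 6: the estimator.** Draw independent $B_j\sim\mathrm{Bernoulli}(4^{-j})$ for $1\le j\le n$. If $B_j=1$, run stages $j$ and $j-1$, unless they have already been run, and put $\delta_j=|z_j-z_{j-1}|$. Let $H_j$ be the estimate of $\phi(z_j)-\phi(z_{j-1})$ given by (4) on the interval between the two points, with the appropriate sign, $i=n$ and $N=\lceil4^j\delta_j\rceil$. If $\delta_j=0$, set $H_j=0$. Return

$$D_n=\sum_{j=1}^n4^jB_jH_j.$$

*Bias.* Let $\phi_n(z)=\int_0^z\mathbb E S_n(u)\,du$. Given $z_0,\dots,z_n$, the means of the terms telescope to $\phi_n(z_n)$. We have $|\phi_n-\phi|\le2^{-n}$, so (5) with $I=[0,1]$ bounds the bias by $O(2^{-n})$.

*Second moment.* Under the same conditioning, the terms are independent and $|\phi_n(z_n)|\le1$. The variance of term $j$ is at most

$$4^j\,\mathbb E H_j^2\le4^j\Big(2\big(\phi(z_j)-\phi(z_{j-1})\big)^2+2\cdot4^{-n}\delta_j^2+4^{-j}\delta_j\Big)\le3Q_j.$$

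Now (7) gives $\|D_n\|_2\lesssim1$.

*Cost.* Stage $j$ is run with probability at most $2\cdot4^{-j}$, so (9) bounds the cost of the stages. The variables $H_j$ cost at most $e^{\mu n}\,\mathbb E\sum_j(\delta_j+4^{-j})\lesssim e^{\mu n}$, again by (7). $\square$

### Theorem 1, upper bound

The case $\Delta=0$ is ordinary Monte Carlo, so let $\Delta>0$. Put $\kappa=2C_0$ and $\lambda_0=\max(2\kappa,\kappa^{3/2})$. For a parameter $\lambda\ge\lambda_0$, set

$$\nu=\kappa^2/\lambda,\qquad\mu=\kappa^3/\lambda^2\le1.$$

For a context $v$ reachable under the wide rule, let $b(v)\ge0$ be $\Delta$ minus the sum of $g$ over the strict ancestors of $v$. Put $\sigma(v)=e^{\lambda b(v)}$. By backward induction on the length of $v$, we construct for all $n\ge0$ a variable $X_n(v)$ with

$$|\mathbb EX_n(v)-U(v)|\le2^{-n}\sigma(v),\qquad\|X_n(v)\|_2\le\sigma(v),\qquad\text{expected cost}\le\sigma(v)e^{\mu n}.\tag{10}$$

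At a leaf, return $f$. Otherwise make one narrow rollout $Y$ through $v=v_1,v_2,\dots$, and write $g_t=g(v_t)$, $\sigma_t=\sigma(v_t)$ and $\sigma=\sigma_1$. Every admissible child of $v_t$ has the same scale $\sigma_{t+1}=\sigma_te^{-\lambda g_t}$.

When $g_t>0$, Lemma 6 and the induction hypothesis show that

$$S_j(z)=\frac{X_j(v_t\iota(x_z))-X_j(v_t\iota(Wx_z))}{2\sigma_{t+1}}$$

meets the hypotheses of Lemma 7 for $\phi_{v_t}/(2\sigma_{t+1})$, with costs measured in units of $2\sigma_{t+1}$ rollouts. Rescaling gives an estimate $D_t$ of $\max\phi_{v_t}$ with

$$\text{bias}\le\kappa\sigma_{t+1}2^{-n},\qquad\|D_t\|_2\le\kappa\sigma_{t+1},\qquad\text{expected cost}\le\kappa\sigma_{t+1}\mu^{-1}e^{\mu n}.$$

Draw independent $N_t\sim\mathrm{Poisson}(\nu g_t)$ and independent copies $D_{t,l}$ of $D_t$. Return

$$X_n(v)=f(Y)+\frac1\nu\sum_t\sum_{l\le N_t}D_{t,l}.$$

From $x\le e^x-1$ and telescoping,

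$$\sum_tg_t\sigma_{t+1}\le\frac{\sigma-1}\lambda,\qquad\sum_tg_t\sigma_{t+1}^2\le\frac{\sigma^2-1}{2\lambda}.$$

We check the three parts of (10).

- By (1), the bias is at most $\kappa2^{-n}(\sigma-1)/\lambda\le2^{-n}\sigma$.
- Given $Y$, the mean has absolute value at most $1+\kappa(\sigma-1)/\lambda\le(1+\sigma)/2$, so its square is at most $(1+\sigma^2)/2$. The conditional variance is $\nu^{-1}\sum_tg_t\mathbb ED_t^2\le(\sigma^2-1)/2$. These add to at most $\sigma^2$.
- The expected cost is at most $1+\nu\kappa\mu^{-1}e^{\mu n}(\sigma-1)/\lambda=1+e^{\mu n}(\sigma-1)\le\sigma e^{\mu n}$.

At the root, $\sigma=e^{\lambda\Delta}$. Take $n=\lceil\log_2(2\sigma/\varepsilon)\rceil$ and average $\lceil12\sigma^2/\varepsilon^2\rceil$ independent copies of $X_n$. The bias is at most $\varepsilon/2$, so Chebyshev's inequality gives error at most $\varepsilon$ with probability at least $2/3$. The expected cost is at most a constant times

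$$\varepsilon^{-2}\sigma^3e^{\mu n}\lesssim\varepsilon^{-2}\exp\big(5\lambda\Delta+2\kappa^3L/\lambda^2\big).$$

Choosing $\lambda=\max\{\lambda_0,(L/\Delta)^{1/3}\}$ makes the exponent $O(\Psi)$. $\square$

### Corollary 2

The smallest accuracy in $\mathcal R$ is $1-\mathrm{OPT}(1-f)$, which gives the identity. Estimate each optimum within $\varepsilon/2$, taking the median of a constant number of runs. $\square$

### Proposition 3(i)

Index the chain by $\theta$, from narrow to wide, and let $P_\theta$ and $P_\vee$ be the laws of a generation under rule $\theta$ and under the wide rule. For $y\sim P_\vee$, the variable

$$f(y)\frac{P_\theta(y)}{P_\vee(y)}=f(y)\,\mathbf 1[P_\theta(y)>0]\prod_t\frac{Z^\vee(v_t)}{Z^\theta(v_t)}$$

is unbiased for the accuracy of rule $\theta$. As a function of $\theta$, it is zero up to some point and nonincreasing afterwards, with values in $[0,e^\Delta]$. It is therefore a difference of two nondecreasing functions with values in $[0,e^\Delta]$.

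Any such function $h$ is an average of step functions, since $h(\theta)=e^\Delta\,\mathbb E_W\mathbf 1[h(\theta)\ge e^\Delta W]$. By Jensen's inequality and (2), $N$ rollouts estimate all the accuracies at once, with expected largest error $O(e^\Delta/\sqrt N)$. Take $N=Ce^{2\Delta}\varepsilon^{-2}$ and return the largest estimate. $\square$

### Proposition 3(ii)

**The model.** Let $d=\lfloor\Delta\rfloor$, and let $\theta$ be uniform on $[0.6,0.7]$. Define the first $d$ steps recursively. At a context $v$, let $\theta_v$ be a median of the posterior law of $\theta$, given that top-$\theta$ sampling produced $v$. This law has no atoms. Give the two tokens probabilities $(\theta_v,1-\theta_v)$. Then top-$\theta$ keeps both tokens exactly when $\theta>\theta_v$.

After these $d$ steps, append $m$ steps with probabilities $(\frac12,\frac12)$. There every rule in the envelope keeps both tokens. The width is at most $d\log(1/0.6)\le\Delta$.

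**Each setting favours its own prefixes.** Let $P_\theta$ be the law of the first $d$ tokens, let $\bar P=\mathbb E_\theta P_\theta$, and put

$$G_\theta=\{y:P_\theta(y)\ge e^{d/50}\bar P(y)\}.$$

At each of these steps, the next-token law of $\bar P$ is the equal mixture of $(1,0)$ and $(\theta_v,1-\theta_v)$. Each component is at most twice the mixture, and is at total variation distance at least $0.15$ from it. So, for $y\sim P_\theta$, the variable $\log(P_\theta(y)/\bar P(y))$ is at most $d\log2$. By Pinsker's inequality and the chain rule, its mean is at least $0.045d$. It follows that $P_\theta(G_\theta)\ge1/30$ for every $\theta$. This is trivial when $d=0$.

On the other hand, for each fixed $y$, Markov's inequality gives $\mathbb P_\theta(y\in G_\theta)\le e^{-d/50}$, where the probability is over $\theta$.

**The outcomes.** Under the null, the values of $f$ are independent fair bits. Under alternative $\theta$, leaves whose prefix lies in $G_\theta$ have mean $\frac12+120\varepsilon$ instead. Choose $m$ so large that, with probability at least $0.98$, the average of $f$ below each of the $2^d$ prefixes is within $\varepsilon/2$ of its mean.

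On this event, under the null every rule in the envelope has accuracy at most $\frac12+\frac\varepsilon2$. Under alternative $\theta$, top-$\theta$ has accuracy at least $\frac12+\frac{7\varepsilon}2$. So (3) applies for every $\theta$.

The KL divergence from the null transcript to that of alternative $\theta$ is $O(\varepsilon^2)$ times the expected number of reads below $G_\theta$ under the null. If the algorithm makes $q$ expected reads under the null, averaging over $\theta$ gives $0.18\lesssim\varepsilon^2e^{-d/50}q$. $\square$

### Proposition 4

**The construction.** Fix $0<\beta\le1/4$ and integers $\ell\ge2$, $k\ge0$ and $B=2^m$. A *fair step* has probabilities $(\frac12,\frac12)$, and a *disputed step* has probabilities $(1-\beta,\beta)$. The wide rule is untruncated. The narrow rule is top-$p$ with $p=1-\beta$, so it drops only the second token of a disputed step.

Put $s_j=2^{-j}$ for $1\le j\le\ell$, and $\alpha=2^{-\ell}$. For a sign $\zeta\in\{\pm1\}$, define a law $\pi_\zeta$ by

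$$\pi_\zeta(s_j)=\pi_\zeta(-s_j)=\frac{1+\zeta\alpha/s_j}{4\ell},\qquad\pi_\zeta(0)=\frac12-\frac{\zeta\alpha}{2\ell}\sum_j\frac1{s_j}.$$

These masses are nonnegative, because $\alpha\le s_j$ and $\sum_j\alpha/s_j<2$. Under $\pi_\zeta$, the mean of $u_+=\max(u,0)$ is $d_0+\zeta\alpha/4$, where $d_0$ does not depend on $\zeta$.

Define random graded trees recursively.

- A *level-$0$ cell* of sign $\zeta$ is a leaf with $f=(1+\zeta)/2$.
- A *level-$i$ pool* of bias $u\in[-\frac12,\frac12]$ consists of $m$ fair steps leading to $B$ independent level-$i$ cells, whose signs have mean $u$.
- A *level-$(i+1)$ cell* of sign $\zeta$ begins with a disputed step. The first token leads to a level-$i$ pool of bias $0$. The second leads to an independent level-$i$ pool whose bias is drawn from $\pi_\zeta$.

The instance is a level-$k$ pool. Only $f$ is random, and the token probabilities depend only on the position. Every path has $k$ disputed steps, so the width is at most $2k\beta$.

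**Values.** Put $a_i=\frac12(\beta\alpha/4)^i$, $b_0=\frac12$ and $b_{i+1}=b_i+\beta a_id_0$. We claim that the optimal value $U$ of a level-$i$ pool of bias $u$ satisfies

$$\mathbb E|U-(b_i+ua_i)|\le e_i:=(2^{i+1}-1)B^{-1/2}.\tag{11}$$

A pool's value is an average of $B$ independent variables in $[0,1]$, so it is within $B^{-1/2}$ of its mean in $L^1$. This proves the case $i=0$.

A level-$(i+1)$ cell whose pools have values $U_0,U_1$ has value $\max\{U_0,(1-\beta)U_0+\beta U_1\}$. If its second pool has bias $u'$, this is within $2e_i$ of $b_i+\beta a_iu'_+$ in $L^1$. Given its sign $\zeta$, the cell's mean value is therefore within $2e_i$ of $b_{i+1}+\zeta a_{i+1}$. Averaging over a pool gives (11), since $e_{i+1}=2e_i+B^{-1/2}$.

Choose $B$ to be the smallest power of two with $e_k\le\varepsilon/100$.

**Information.** We prove the following statement by induction on $i$.

$(\mathrm H_i)$ *Suppose an adaptive randomized procedure reads on average $q$ leaves of a level-$i$ cell whose sign is uniform. Then the final posterior mean $\xi$ of the sign satisfies $\mathbb E\xi^2\le\eta_iq$, where $\eta_i=(107\alpha^2/\ell)^i$.*

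The case $i=0$ is immediate. Assume $(\mathrm H_i)$, and first consider a procedure that explores a level-$i$ *pool*. Let $P_u$ be the law of its transcript, including its own randomness, under bias $u$. Let $q_0$ be its expected number of reads under $P_0$.

Let $\xi_{c,t}$ be the posterior mean, under $P_0$, of the sign of cell $c$ after $t$ reads. The cells are independent, so the likelihood ratio of $P_u$ to $P_0$ at time $t$ is

$$\Lambda_t(u)=\prod_c(1+u\xi_{c,t}).$$

Put

$$X_t=\sum_c\xi_{c,t},\qquad Y_t=\sum_c\xi_{c,t}^2,\qquad\Gamma=\sup_t(X_t^2+Y_t).$$

We drop the subscript $t$ for final values. Under $P_0$ each $\xi_{c,t}$ is a martingale started at zero, and a read changes at most one of them. Hence $\mathbb E_0X^2=\mathbb E_0Y$. Apply $(\mathrm H_i)$ to each cell, treating the other cells as the procedure's own randomness. This gives $\mathbb E_0Y\le\eta_iq_0$. Doob's inequality then gives

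$$\mathbb E_0\Gamma\le8\eta_iq_0.\tag{12}$$

For $|x|\le\frac12$ we have $x-x^2\le\log(1+x)\le x$. Therefore

$$uX_t-u^2Y_t\le\log\Lambda_t(u)\le uX_t,\qquad\mathrm{KL}(P_0\|P_u)\le u^2\eta_iq_0.\tag{13}$$

Next, averaging over $\pm s$ cancels the linear term. For $0<s\le\frac12$, let $\bar\Lambda_t(s)=\frac12(\Lambda_t(s)+\Lambda_t(-s))$. We claim that

$$\chi(s):=\mathbb E_0\frac{(\bar\Lambda(s)-1)^2}{\bar\Lambda(s)+1}\le5\,\mathbb E_0\min(1,s^2\Gamma)^2.\tag{14}$$

By (13), $e^{-s^2Y_t}\le\bar\Lambda_t(s)\le\cosh(sX_t)$. On the event $s^2\Gamma\le1$, this gives $|\bar\Lambda(s)-1|\le s^2\Gamma$.

On the complement, stop at the first $t$ with $s^2(X_t^2+Y_t)>1$. One read changes $X_t$ by at most $2$, so $s|X_t|\le2$ and $\bar\Lambda_t(s)<4$. The integrand in (14) is at most $\bar\Lambda(s)+1$, and $\bar\Lambda_t(s)$ is a bounded martingale. By optional stopping, this event contributes at most $5P_0(s^2\Gamma>1)$. This proves (14).

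Summing two geometric series gives $\sum_js_j^{-2}\min(1,s_j^2\Gamma)^2\le\frac83\Gamma$. With (12) and (14),

$$\sum_j\chi(s_j)/s_j^2\le107\,\eta_iq_0.\tag{15}$$

Now consider a procedure that explores a level-$(i+1)$ *cell*. The first pool is independent of the sign and of the second pool, so treat it as the procedure's own randomness. Apply the notation above to the second pool. Given $\zeta$, the transcript has density $\rho+\zeta\rho'$ with respect to $P_0$, where

$$\rho=\frac1{2\ell}\sum_j\big(\bar\Lambda(s_j)+1\big),\qquad\rho'=\frac\alpha{2\ell}\sum_j\frac{\bar\Lambda(s_j)-1}{s_j}.$$

The posterior mean of $\zeta$ is $\xi=\rho'/\rho$. By Cauchy–Schwarz and (15),

$$\mathbb E\xi^2=\mathbb E_0\frac{\rho'^2}{\rho}\le\frac{\alpha^2}{2\ell}\sum_j\frac{\chi(s_j)}{s_j^2}\le\frac{107\alpha^2}{2\ell}\,\eta_iq_0.$$

When the sign is uniform, the second pool has bias zero with probability $\frac12$. So $q_0\le2q$, and $(\mathrm H_{i+1})$ follows.

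**Choosing the parameters.** Suppose $a_k\ge8\varepsilon$, and compare level-$k$ pools of bias $0$ and of bias $4\varepsilon/a_k$. By (11) and Markov's inequality, their optima lie within $\varepsilon/2$ of $b_k$ and of $b_k+4\varepsilon$ respectively, with probability at least $0.98$. Combining (3) and (13),

$$q_0\gtrsim\frac{a_k^2}{\varepsilon^2\eta_k}=\frac1{4\varepsilon^2}\Big(\frac{\beta^2\ell}{1712}\Big)^k.$$

Take

$$\ell=\max\{80000,\lceil(L/\Delta)^{2/3}\rceil\},\qquad\beta=\sqrt{5000/\ell},\qquad k=\Big\lfloor\min\Big\{\frac L{2\ell},\frac{\Delta\sqrt\ell}{142}\Big\}\Big\rfloor.$$

Then $\beta\le\frac14$, $2k\beta\le\Delta$ and $\beta^2\ell/1712>e$. Also $\beta\alpha/4\ge e^{-\ell}$, so $a_k\ge\sqrt\varepsilon/2\ge8\varepsilon$ for small $\varepsilon$. Since $\Delta\le L$, we have $k\ge c(\Delta^2L)^{1/3}-1$. Finally, $m=O(L)$, so $T=(k+1)m+k=O(L^2)$. $\square$

### Theorem 1, lower bound

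Proposition 3(ii) gives $N(\varepsilon,\Delta)\ge c\,\varepsilon^{-2}e^{c\Delta}$. This suffices when $\Delta=0$ or $\Delta>L$, because then $\Psi\le2\Delta$. Otherwise take the geometric mean of this bound and the bound of Proposition 4. $\square$

### Proposition 5

Let the model be uniform on $V=2M$ tokens, with $M$ large. The first $M$ tokens are always kept and have $f=0$.

By the Gilbert–Varshamov bound, there is a binary linear code of length $M$ and dimension at most $10^{-4}M$ whose dual has distance greater than $cM$. Any $\lfloor cM\rfloor$ coordinates of a uniformly random codeword are then independent fair bits. An admissible set consists of the first $M$ tokens together with the support of a codeword among the last $M$.

First let $f$ on the last $M$ tokens be a random codeword. By Chebyshev's inequality, its weight is at least $0.49M$ with probability $1-o(1)$. Keeping its support then gives accuracy at least $0.49/1.49>0.32$.

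Now let $f$ be uniformly random on those tokens. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every codeword support $S$ contains at most $|S|/2+0.01M$ ones. Every admissible set then has accuracy at most $0.26$.

The two cases give identically distributed transcripts for the first $\lfloor cM\rfloor$ reads. By (3), the algorithm must make more reads than that with probability at least $0.3$. $\square$
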